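\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{Minimax Gradient Learning and Variable Selection for Binary Classification under Every Kernel and Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
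\maketitle

\begin{abstract}
The gradient of a classifier shows which predictors it uses. For the logistic loss, Kang and Shin estimate a classifier in a reproducing kernel Hilbert space (RKHS), together with its gradient, at the squared $L^2$ rate $n^{-\tau/\{3(p+2+2\tau)\}}$. Here $p$ is the dimension and $\tau\le1$ is the H\"older exponent of the design density. This article determines the minimax error for each kernel and each design distribution separately. It is given by an explicit modulus, and one estimator attains it without knowing the design, up to a constant factor and an additive term of order $p\log n/n$. Under the conditions of Kang and Shin, the optimal worst-case rate is $n^{-1/3}$ in every dimension for the logistic and squared hinge losses. For general twice differentiable losses with positive curvature we obtain $n^{-1/5}$, and this exponent is optimal when $p\ge5$. For the Gaussian kernel on a cube the exact rate is $n^{-1}(\log n/\log\log n)^{p+3}$. The associated variable selector is consistent whenever any selector is.
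\end{abstract}

\section{Introduction}

A prediction rule is easier to interpret when one knows which predictors it depends on. In a linear model these are read from the coefficients. In a nonlinear model the partial derivatives take over this role, so variable selection leads to the estimation of a gradient.

\citet{MZ06} proposed to learn the gradient in an RKHS from first-order Taylor expansions between pairs of observations, and \citet{MW06} carried the idea over to classification. Sparse versions for regression are due to \citet{YX12} and \citet{YLW16}. \citet{KS21} combined the pairwise classification loss with a group-lasso penalty. Their main theorem bounds the squared $L^2$ errors of the classifier and its gradient. Its corollaries give the rate $n^{-\tau/\{3(p+2+2\tau)\}}$ for the logistic loss and $n^{-\tau/\{4(p+2+2\tau)\}}$ for the squared hinge loss. These exponents are at most $1/15$ and tend to zero as $p$ grows.

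Faster rates are known under additional structure. \citet{MWZ10} replaced $p$ by the dimension of a manifold, and \citet{Guo10} obtained an exponent independent of $p$ for an early-stopping method in regression. \citet{HWL21} and \citet{HGF} differentiate a ridge-penalized fit. Their exponents do not involve $p$, but they require the regularized population solution to approach the target at a polynomial rate in the RKHS norm. Differentiated kernel ridge regression is optimal or nearly so over H\"older classes \citep{LL23,HL26}. For logistic models of smoothness $r$ with a Lipschitz design density bounded away from zero, \citet{XY26} obtained the gradient rate $n^{-r/(p+2r)}$ up to logarithms. None of these results identifies the best possible error for an arbitrary given kernel and design.

In this article we identify that error and construct an estimator that attains it. The estimator is different from that of \citet{KS21}. The general theorem needs no design density, no Hessian bound, no eigenvalue decay and no source condition.

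The closest results of this generality concern linear observations. \citet{PWX24} characterized, up to constants, the minimax quadratic risk over an ellipsoid under a random design with a given law. \citet{JN18} computed near-optimal linear estimators by semidefinite programming, following the theory of \citet{Don94} for a single functional. Our modulus and its dual form (Lemma~\ref{lem:dual}) are versions of theirs. We also use the idea of combining minimax linear weights with a pilot fit, and of analyzing the weights by comparison with their population counterpart, from \citet{HW21}; see \citet{Meza25} for nonlinear links in sparse models.

The difficulty in classification is that the mean of the label is a nonlinear function of the classifier. Linearizing at a pilot leaves a remainder of the size of the squared pilot error, and over a general RKHS the pilot may converge slowly. Our main device is to weight each observation in the pilot fit by the norm of its final linear weight. The remainder is then of the same order as the noise, whatever the kernel and the design. The difficulty is real: if the link is only bi-Lipschitz, no estimator attains the linear rate, and the optimal worst-case exponent falls from $1/3$ to $1/5$.

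Section~\ref{sec2} describes the model and the estimators, and Section~\ref{sec3} their computation. Section~\ref{sec4} contains the error bounds and the selection theorem. Section~\ref{sec5} gives two examples, and Section~\ref{sec6} concludes. All proofs are in the Appendix.

\section{Gradient learning for classification}\label{sec2}

\subsection{Large-margin Classifier}

Let $(\bx_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\bX,Y)\in\calX\times\{-1,1\}$, where $\calX\subset\R^p$ and $n\ge2$. The law $P$ of $\bX$ is called the design, and $\|\cdot\|$ is the norm of $L^2(P)$. For a convex loss $L$, the target $f^*$ minimizes $E\,L\{Yf(\bX)\}$ over all measurable $f$. The first-order condition has the form
\begin{equation}\label{eq:model}
E(Y\mid\bX)=\mu\{f^*(\bX)\}
\end{equation}
for a link $\mu$ determined by $L$. If $L'<0$, then $\mu(t)=\{L'(-t)-L'(t)\}/\{L'(-t)+L'(t)\}$. This gives $\tanh(t/2)$ for the logistic loss and $\tanh t$ for the exponential loss. For the squared hinge loss we take the minimizer with values in $[-1,1]$, and then $\mu(t)=t$.

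We assume that $f^*$ lies in a Hilbert space $\calH$ on which values and first derivatives are continuous functionals. Writing $\partial_0h=h$ and $\partial_\ell h=\partial h/\partial x_\ell$, this means
\begin{equation}\label{eq:rep}
\partial_\ell h(\bx)=\langle h,k_{\ell,\bx}\rangle_\calH,\qquad h\in\calH,\quad\bx\in\calX,\quad\ell=0,\dots,p.
\end{equation}
In the RKHS $\calH_K$ of a smooth kernel, $k_{0,\bx}=K(\bx,\cdot)$ and $k_{\ell,\bx}=\partial K(\bx,\cdot)/\partial x_\ell$. The general results use \eqref{eq:rep} only, so the $\partial_\ell h$ may also be fixed versions of weak derivatives.

Fix a confidence level $0<\eta<1$ and put $u=\log(13/\eta)$. Let $\Psi(t)=\int_0^t\mu$. For weights $w\in[0,\infty)^n$, define the weighted classifier
\begin{equation}\label{eq:pilot}
\tilde f_w=\argmin_{f\in\calH}\ \sum_{i=1}^nw_i\big[\Psi\{f(\bx_i)\}-y_if(\bx_i)\big]+\frac{\sqrt u\,\|w\|_2}{2}\|f\|_\calH^2,
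\end{equation}
with $\tilde f_w=0$ if $w=0$. For the logistic link this is weighted kernel logistic regression.

\subsection{Gradient-Based Formulation}

Fix a nonempty set $S\subset\{0,\dots,p\}$ of size $d$. We measure error by
\[
|h|_S^2=\sum_{\ell\in S}\|\partial_\ell h\|^2 .
\]
The choice $S=\{0,\dots,p\}$ gives $\|h\|^2+\|\nabla h\|^2$, which is the criterion of \citet{KS21} up to a factor of two. Its regularized sample version is the Hilbert norm
\[
|h|_n^2=\frac1n\sum_{i=1}^n\sum_{\ell\in S}\{\partial_\ell h(\bx_i)\}^2+\gamma\|h\|_\calH^2,\qquad\gamma=\frac{18d(u+\log n)}{n}.
\]
Using the predictors only, let $a_1,\dots,a_n\in\calH$ attain
\begin{equation}\label{eq:weights}
\hat\Gamma=\min_{a_1,\dots,a_n}\bigg\{\sup_{\|h\|_\calH\le1}\Big|h-\sum_{i=1}^nh(\bx_i)a_i\Big|_n^2+u\sum_{i=1}^n|a_i|_n^2\bigg\}.
\end{equation}
Let $\tilde f=\tilde f_w$ with $w_i=|a_i|_n$. The proposed estimator is
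\begin{equation}\label{eq:est}
\hat f=\sum_{i=1}^n\bigg[\tilde f(\bx_i)+\frac{y_i-\mu\{\tilde f(\bx_i)\}}{\mu'\{\tilde f(\bx_i)\}}\bigg]a_i ,
\end{equation}
and the gradient is estimated by $\nabla\hat f$. Neither $P$ nor $\|f^*\|_\calH$ has to be known, and there is no bandwidth or penalty level to tune.

When $\mu'$ is irregular we omit the linearization. We choose $(t,w)\in[0,\infty)^{n+1}$ to solve
\begin{equation}\label{eq:rough}
\text{minimize }\ t+\sqrt u\,\|w\|_2\quad\text{subject to}\quad|h|_n^2\le t\|h\|_\calH^2+\sum_{i=1}^nw_ih(\bx_i)^2\ \text{ for all }h\in\calH,
\end{equation}
and use $\check f=\tilde f_w$.

\section{Computing algorithm}\label{sec3}

Let $\calV$ be the span of the $k_{\ell,\bx_i}$ for $i\le n$ and $\ell\in S\cup\{0\}$. Its dimension is at most $n(d+1)$. The spaces $\calV$ and $\calV^\perp$ are orthogonal for both $\|\cdot\|_\calH$ and $|\cdot|_n$. On $\calV^\perp$ we have $h(\bx_i)=0$ and $|h|_n^2=\gamma\|h\|_\calH^2$. Hence projecting the $a_i$ onto $\calV$ does not increase the objective in \eqref{eq:weights}, and $\hat f$ is computed as follows.

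\begin{enumerate}
\item In an $\calH$-orthonormal basis of $\calV$, form the matrix $\mathbf G$ of the quadratic form $|\cdot|_n^2$ and the matrix $\mathbf F$ whose $i$th row represents $k_{0,\bx_i}$.
\item Minimize $t^2+u\|\mathbf Z\|_{\HS}^2$ subject to $\|\mathbf G^{1/2}-\mathbf Z\mathbf F\|_\op\le t$ and, if $\calV\ne\calH$, $t\ge\sqrt\gamma$. The $a_i$ are the columns of $\mathbf G^{-1/2}\mathbf Z$.
\item Solve \eqref{eq:pilot} in the span of the $k_{0,\bx_i}$, and return \eqref{eq:est}.
\end{enumerate}

Step 2 is a semidefinite program and Step 3 is smooth and strongly convex. Problem \eqref{eq:rough} reduces to a semidefinite program in the same way. The space enters only through the representers in \eqref{eq:rep}.

\section{Asymptotic Analysis}\label{sec4}

Each result below uses some of the following conditions.
\begin{itemize}
\item[C1.] $\calH$ is separable, and \eqref{eq:rep} holds with measurable representers satisfying $\|k_{\ell,\bx}\|_\calH\le1$. Moreover $\|f^*\|_\calH\le B$, where $B>0$.
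\item[C2.] Model \eqref{eq:model} holds with a known differentiable $\mu:\R\to\R$. We have $\mu(0)=0$, and $\mu'$ has a positive lower bound on each bounded interval.
\item[C3.] $\mu'$ is Lipschitz on each bounded interval.
\item[C4.] $\calX\subset[0,1]^p$, and $P$ has a Lebesgue density $\rho\le\bar\rho$. For each $h\in\calH$ there is $F$ in the Sobolev space $H^2([0,1]^p)$ such that $\partial_\ell F=\partial_\ell h$ almost everywhere on $\calX$ for $0\le\ell\le p$, and $\int(\partial_\ell^2F)^2d\bx\le\|h\|_\calH^2$ for $1\le\ell\le p$.
\end{itemize}

The constant $1$ in C1 and C4 is a normalization, since the norm can be rescaled. Conditions C2 and C3 hold for the logistic, squared hinge and exponential losses. Condition C2 holds for every twice differentiable loss with $L'<0$ and $L''$ locally bounded away from zero. Some condition of this kind is needed for $f^*$ to be determined by the distribution.

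Condition C4 is used only for the worst-case rates, and it covers the setting of \citet{KS21}. They assume a compact support, a H\"older and hence bounded density, a bounded Hessian, and $K(\bx,\bx)=1$. Their proof also assumes $\partial_\ell f^*\in\calH_K$ for $0\le\ell\le p$. We take $K$ continuous, read the Hessian bound as holding in a neighborhood of $\calX$, and rescale $\calX$ into the unit cube. Let
\[
\calH_*=\big\{(F,g_0,\dots,g_p)\in H^2([0,1]^p)\oplus\calH_K^{p+1}:\ \partial_\ell F=g_\ell\text{ a.e.\ on }\calX,\ 0\le\ell\le p\big\},
\]
and let $\partial_\ell h$ denote the component $g_\ell$. This closed subspace satisfies C1 and C4, and multiplying $f^*$ by a smooth cutoff shows that it contains $f^*$. Its construction uses the set $\calX$, which may be larger than the support of $P$, and its representers need not have a closed form. For a kernel of class $C^4$ on $\R^p\times\R^p$, such as the Gaussian kernel, one can simply take $\calH=\calH_K$.

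\begin{definition}
A finite system $h_1,\dots,h_N\in\calH$ is \emph{$\eps$-admissible} if
\[
\sum_{k}\|h_k\|_\calH^2\le1\qquad\text{and}\qquad\Big\|\sum_kc_kh_k\Big\|^2\le\eps\sum_kc_k^2\quad\text{for all }c\in\R^N .
\]
The \emph{modulus} of $(\calH,P)$ is $\Omega_S(\eps)=\sup\sum_k|h_k|_S^2$, where the supremum is over all $\eps$-admissible systems. We write $\Omega_\ell$ for $\Omega_{\{\ell\}}$.
\end{definition}

An admissible system lists directions that are jointly small in $\calH$ and individually hard to detect. The modulus is nondecreasing, and rescaling a system shows that $\Omega_S(t\eps)\le t\,\Omega_S(\eps)$ for $t\ge1$. Clearly $\Omega_S\le\sum_{\ell\in S}\Omega_\ell$.

\begin{theorem}\label{thm:main}
Assume C1--C3. There are constants $c,C>0$, depending only on $B$ and $\mu$, such that the following hold for all $\calH$, $P$, $p$, $S$ and $n$.
\begin{itemize}
\item[(a)] With probability at least $1-\eta$,
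\[
|\hat f-f^*|_S^2\ \le\ C\,\hat\Gamma\ \le\ 32\,C\left\{\Omega_S\Big(\frac un\Big)+\frac{18d(u+\log n)}n\right\}.
\]
\item[(b)] For every estimator $(\hat g_\ell)_{\ell\in S}$, even one that knows $P$, there is an $f^*$ with $\|f^*\|_\calH\le B$ and $|\mu(f^*)|\le1/2$ under which
\[
\Pr\Big\{\sum_{\ell\in S}\|\hat g_\ell-\partial_\ell f^*\|^2\ge c\,\Omega_S(1/n)\Big\}\ge\frac14 .
\]
\end{itemize}
\end{theorem}

At a fixed confidence level the two bounds agree up to a constant factor and an additive $d\log n/n$. That term cannot be dropped in general (Proposition~\ref{prop:ex}), but it is usually absorbed. For example, suppose that $0\in S$ and that the covariance operator of $k_{0,\bX}$ has orthonormal eigenvectors $e_j$ with eigenvalues $\lambda_j\ge e^{-aj}$. For large $n$ the system $e_j/\sqrt{n\lambda_j}$, $j\le(\log n)/(2a)$, is $1/n$-admissible, so $\Omega_S(1/n)\gtrsim\log n/n$. Thus $\hat f$ is minimax up to a constant factor for every kernel and design whose eigenvalues decay at most geometrically.

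The next two corollaries evaluate the modulus.

\begin{corollary}\label{cor:third}
Assume C1--C4, and let $S=\{0,\dots,p\}$ and $u\le n$. With probability at least $1-\eta$,
\[
\|\hat f-f^*\|^2+\|\nabla\hat f-\nabla f^*\|^2\le C\,p\,(u/n)^{1/3},
\]
where $C$ depends only on $B$, $\mu$ and $\bar\rho$.

Conversely, fix $p\ge1$ and let $K$ be the Laplacian kernel. For each $n$ there is a uniform design on a compact set, with density at most $2$, under which every estimator has squared gradient error at least $cn^{-1/3}$ with probability at least $1/4$ for some $f^*$. The constant $c$, and bounds on the $C^2$ norm of $f^*$ and on the $\calH_K$ norms of $\partial_0f^*,\dots,\partial_pf^*$, do not depend on $n$.
\end{corollary}

So both exponents of \citet{KS21} are replaced by $1/3$, and the design density need not be continuous or bounded below. For the Gaussian kernel, which they use in practice, the rate is nearly parametric. We include a variant of this kernel whose RKHS contains functions of any subset of the variables.

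\begin{corollary}\label{cor:gauss}
Let $\calX=[-1,1]^p$ with $p$ fixed, and let $P$ have a density between $1/\bar\rho$ and $\bar\rho$. Let $\calH=\calH_K$, where
\[
K(\bx,\bx')=\prod_{\ell=1}^pe^{-(x_\ell-x'_\ell)^2/2\sigma^2}\qquad\text{or}\qquad K(\bx,\bx')=\prod_{\ell=1}^p\frac{1+e^{-(x_\ell-x'_\ell)^2/2\sigma^2}}2 .
\]
For $S=\{0,\dots,p\}$,
\[
\Omega_S(1/n)\asymp\frac1n\Big(\frac{\log n}{\log\log n}\Big)^{p+3}.
\]
Under C2 and C3 this is the minimax rate for $(f^*,\nabla f^*)$ over a ball of $\calH$, and $\hat f$ attains it.
\end{corollary}

The main theorem of \citet{KS21} is stated for convex, twice differentiable losses with $(L')^2\le c_LL$. Such a loss need not satisfy C3, and this changes the answer.

\begin{theorem}\label{thm:fifth}
\begin{itemize}
\item[(a)] Assume C1, C2 and C4, and let $S=\{0,\dots,p\}$ and $u\le n$. With probability at least $1-\eta$,
\[
\|\check f-f^*\|^2+\|\nabla\check f-\nabla f^*\|^2\le C\,p\,(u/n)^{1/5},
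\]
where $C$ depends only on $B$, $\bar\rho$ and $\inf_{|t|\le2B+3}\mu'(t)$.
\item[(b)] Fix $p\ge5$. For all large $n$ there are a smooth, convex, decreasing loss $L$, a kernel with $K(\bx,\bx)=1$, and a uniform design on a compact set with density at most $2$, with the following property. Every estimator has squared gradient error at least $c\,(n\log^3n)^{-1/5}$ with probability at least $1/4$ for some $f^*$. The constants $c$ and $c_L$, an upper bound and local positive lower bounds on $L''$, and bounds on the $C^2$ norm of $f^*$ and the $\calH_K$ norms of $\partial_0f^*,\dots,\partial_pf^*$ do not depend on $n$.
\end{itemize}
\end{theorem}

In (b) the estimator may know the loss, the kernel and the design. The corresponding space $\calH_*$ has modulus $O(n^{-1/3})$. Therefore Theorem~\ref{thm:main}(a) cannot hold, for any estimator, with a constant that depends on the link only through upper and lower bounds on $\mu'$.

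We turn to the selection of $\calA^*=\{\ell\ge1:\|\partial_\ell f^*\|>0\}$. For each $\ell\ge1$, compute \eqref{eq:weights} and \eqref{eq:est} with $S=\{\ell\}$ and $u=\log(13pn^2)$, and call the results $\hat\Gamma_\ell$ and $\hat f_\ell$. Put
\[
\hat\calA=\Big\{\ell:\frac1n\sum_{i=1}^n\{\partial_\ell\hat f_\ell(\bx_i)\}^2>\hat\Gamma_\ell\log(e+1/\hat\Gamma_\ell)\Big\},\qquad r_n=\max_{1\le\ell\le p}\Omega_\ell(u/n)+\frac un .
\]

\begin{theorem}\label{thm:sel}
Assume C1--C3.
\begin{itemize}
\item[(a)] There are $c,C>0$, depending only on $B$ and $\mu$, such that $\Pr(\hat\calA=\calA^*)\ge1-n^{-2}$ whenever $r_n\le c$ and $\|\partial_\ell f^*\|^2\ge Cr_n\log(1/r_n)$ for all $\ell\in\calA^*$.
\item[(b)] Fix $(\calH,P)$, and consider the condition
\begin{equation}\label{eq:ident}
h\in\calH,\ \|h\|=0\quad\Longrightarrow\quad\|\nabla h\|=0 .
\end{equation}
If it holds, then for every $f^*$, almost surely, $\hat\calA=\calA^*$ for all large $n$. If it fails, no selector is consistent at every $f^*$ with $\|f^*\|_\calH\le B$.
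\end{itemize}
\end{theorem}

A classical or weak gradient vanishes Lebesgue-almost everywhere on the zero set of the function. Hence \eqref{eq:ident} holds for every absolutely continuous design. In contrast with the selection theorem of \citet{KS21}, no regularity of the density and no Hessian bound are needed. Nor do we need penalty weights that are assumed to diverge on the uninformative variables only.

\section{Illustration}\label{sec5}

The first example shows that the usual plug-in method does not satisfy Theorem~\ref{thm:main}(a), however it is tuned. The second shows that, when the design is unknown, the dependence of the additive term on $n$ is optimal up to a factor $\log\log n$.

\begin{proposition}\label{prop:ex}
Take the logistic loss, $p=1$, $B=1$ and $S=\{0,1\}$. The spaces below satisfy C1.
\begin{itemize}
\item[(a)] Along $n=m^3$ there are $(\calH,P,f^*)$ with $\Omega_S(1/n)\le4n^{-2/3}$ such that, with probability tending to one, ridge-penalized logistic regression in $\calH$ has squared gradient error at least $n^{-1/3}/36$ at all penalty levels simultaneously.
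\item[(b)] For all large $n$ there are a space $\calH$ and designs $P_1,\dots,P_n$, each with $\Omega_S(1/n)\le2/n$, with the following property. Every estimator that is not told the design has squared error at least $c\log n/(n\log\log n)$ with probability at least $1/2$ under some $P_j$ and some $f^*$.
\end{itemize}
\end{proposition}

\section{Conclusion}\label{sec6}

For smooth links, the difficulty of learning a classifier and its gradient over an RKHS ball is described by a single modulus of the kernel and the design. The quantity $\hat\Gamma$ bounds the error up to a constant and is computed from the predictors alone, so it also supplies a selection threshold.

Three questions remain open. We have found the worst-case exponent for bounded and for Lipschitz $\mu'$, but not for the H\"older classes between them. We do not claim that the signal strength in Theorem~\ref{thm:sel}(a) is optimal, since testing a derivative can be easier than estimating it. Finally, the hinge loss lies outside this framework, because its population minimizer is a sign function and calls for a different notion of gradient.

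\appendix
\section{Appendix}

Let $T:\calH\to L^2(P)$ send $h$ to $\partial_0h$, so that $\|T\|_\HS\le1$. Put
\[
D_\bx=\sum_{\ell\in S}k_{\ell,\bx}\otimes k_{\ell,\bx},\qquad D=E\,D_\bX,\qquad J=D^{1/2}.
\]
Then $J$ is Hilbert--Schmidt and $|h|_S=\|Jh\|_\calH$. For an $\eps$-admissible system, the map $c\mapsto\sum_kc_kTh_k$ has norm at most $\sqrt\eps$. Hence every Hilbert--Schmidt operator $A$ defined on $L^2(P)$ satisfies
\begin{equation}\label{eq:bessel}
\sum_k\|ATh_k\|^2\le\eps\|A\|_\HS^2 ,
\end{equation}
where the norm on the left is that of the target space of $A$.

We use four standard inequalities.
\begin{itemize}
\item[(I1)] \emph{Bounded differences.} Let $Z$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. Then $\operatorname{Var}Z\le\frac14\sum c_i^2$, and $Z\le EZ+(u\sum c_i^2/2)^{1/2}$ with probability at least $1-e^{-u}$.
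\item[(I2)] \emph{Contraction} \citep[Theorem 4.12]{LT91}. For independent random signs $\sigma_i$, a bounded set $U\subset\R^n$, and $\Lambda$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$, we have $E\sup_{t\in U}|\sum\sigma_i\varphi_i(t_i)|\le2\Lambda E\sup_{t\in U}|\sum\sigma_it_i|$.
\item[(I3)] \emph{Bernstein's inequality in Hilbert space} \citep{Pin94}. For independent centered vectors with $\|\zeta_i\|\le b$ and $\sum E\|\zeta_i\|^2\le v$, we have $\Pr(\|\sum\zeta_i\|\ge t)\le2\exp\{-t^2/(2v+2bt/3)\}$.
\item[(I4)] \emph{Matrix Bernstein inequality} \citep[Theorem 7.7.1]{Tro15}. Let $M_i$ be independent centered symmetric matrices with $\|M_i\|_\op\le b$ and $\sum EM_i^2\preceq V$, and put $v=\|V\|_\op$. For $t\ge\sqrt v+b/3$, we have $\Pr(\|\sum M_i\|_\op\ge t)\le8(\tr V/v)\exp\{-t^2/(2v+2bt/3)\}$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}

The first two lemmas are conditional on $\bx_1,\dots,\bx_n$. Put $\xi_i=y_i-\mu\{f^*(\bx_i)\}$, $R=2B+3$ and $\underline\mu=\inf_{|t|\le R}\mu'(t)$.

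\begin{lemma}\label{lem:pilot}
Assume C1 and C2, and let $w$ depend only on the predictors. With probability at least $1-e^{-u}$, the error $\Delta=\tilde f_w-f^*$ satisfies
\[
\|\Delta\|_\calH\le B+3,\qquad\sum_iw_i\Delta(\bx_i)^2\le\frac{(B+3)^2}{4\underline\mu}\sqrt u\,\|w\|_2 .
\]
\end{lemma}

\begin{proof}
The case $w=0$ is immediate. Otherwise put $\lambda=\sqrt u\|w\|_2$ and $\Xi=\sum_iw_i\xi_ik_{0,\bx_i}$. We have $E\|\Xi\|_\calH^2\le\|w\|_2^2$. By (I1) with $c_i=2w_i$, with probability at least $1-e^{-u}$, $\|\Xi\|_\calH\le(1+\sqrt{2u})\|w\|_2\le3\lambda$. Pairing the stationarity condition of \eqref{eq:pilot} with $\Delta$ gives
\[
\sum_iw_i\big[\mu\{\tilde f_w(\bx_i)\}-\mu\{f^*(\bx_i)\}\big]\Delta(\bx_i)+\lambda\|\Delta\|_\calH^2=\langle\Xi-\lambda f^*,\Delta\rangle_\calH\le\lambda(B+3)\|\Delta\|_\calH .
\]
The sum is nonnegative, so $\|\Delta\|_\calH\le B+3$. Both $\tilde f_w$ and $f^*$ therefore take values in $[-R,R]$. The sum is thus at least $\underline\mu\sum_iw_i\Delta(\bx_i)^2$, and by the display it is at most $\lambda(B+3)^2/4$.
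\end{proof}

\begin{lemma}\label{lem:cond}
Assume C1--C3. With probability at least $1-2e^{-u}$, we have $|\hat f-f^*|_n^2\le C\hat\Gamma$, where $C$ depends only on $B$ and $\mu$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the Lipschitz constant of $\mu'$ on $[-R,R]$. Let $\phi=1/\mu'$ on this interval, extended by constants outside it. Then $0<\phi\le1/\underline\mu$, and $\phi$ is $\Lambda/\underline\mu^2$-Lipschitz. On the event of Lemma~\ref{lem:pilot}, Taylor's formula gives
\begin{equation}\label{eq:decomp}
\hat f-f^*=\Big\{\sum_if^*(\bx_i)a_i-f^*\Big\}+\sum_ir_ia_i+\sum_i\xi_i\phi\{\tilde f(\bx_i)\}a_i,\qquad|r_i|\le\frac{\Lambda}{2\underline\mu}\Delta(\bx_i)^2 .
\end{equation}
The first term has $|\cdot|_n$-norm at most $B\hat\Gamma^{1/2}$. Since $w_i=|a_i|_n$ and $u\|w\|_2^2\le\hat\Gamma$, Lemma~\ref{lem:pilot} bounds the second:
\[
\Big|\sum_ir_ia_i\Big|_n\le\frac\Lambda{2\underline\mu}\sum_iw_i\Delta(\bx_i)^2\le C\hat\Gamma^{1/2}.
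\]

In the third term the pilot depends on the labels, so we bound its norm by
\[
Z=\sup_{\|f\|_\calH\le R}\Big|\sum_i\xi_i\phi\{f(\bx_i)\}a_i\Big|_n .
\]
Let $a_{ik}$ be the coordinates of $a_i$ in a $|\cdot|_n$-orthonormal basis of the span of $a_1,\dots,a_n$. Put
\[
s_k^2=\sum_ia_{ik}^2,\qquad Z_k=\sup_{\|f\|_\calH\le R}\Big|\sum_i\xi_ia_{ik}\phi\{f(\bx_i)\}\Big| .
\]
Then $Z^2\le\sum_kZ_k^2$ and $\sum_ks_k^2=\|w\|_2^2$. Let $y_i'$ be independent copies of the labels, and put $b_i=a_{ik}(y_i-y_i')$, so that $\|b\|_2\le2s_k$. Symmetrize, split off $\phi(0)$, and apply (I2) to $\varphi_i(t)=b_i\{\phi(t/b_i)-\phi(0)\}$, omitting indices with $b_i=0$. This gives
\[
EZ_k\le\phi(0)\,E\Big|\sum_i\sigma_ib_i\Big|+\frac{2\Lambda R}{\underline\mu^2}E\Big\|\sum_i\sigma_ib_ik_{0,\bx_i}\Big\|_\calH\le2s_k\Big(\frac1{\underline\mu}+\frac{2\Lambda R}{\underline\mu^2}\Big).
\]
By (I1), $\operatorname{Var}Z_k\le s_k^2/\underline\mu^2$. Summing over $k$ yields $EZ^2\le C\|w\|_2^2$. Finally, (I1) with $c_i=2w_i/\underline\mu$ gives $Z\le C\sqrt u\|w\|_2\le C\hat\Gamma^{1/2}$ with probability at least $1-e^{-u}$.
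\end{proof}

The next three lemmas compare $\hat\Gamma$ with the modulus.

\begin{lemma}\label{lem:dual}
For $\eps>0$ let $\Gamma(\eps)=\inf_A\{\|J-AT\|_\op^2+\eps\|A\|_\HS^2\}$, where $A:L^2(P)\to\calH$ ranges over the Hilbert--Schmidt operators. Then $\Gamma(\eps)\le\Omega_S(\eps)\le2\Gamma(\eps)$.
\end{lemma}

\begin{proof}
The second inequality follows from $Jh_k=(J-AT)h_k+ATh_k$ and \eqref{eq:bessel}.

For the first, fix a finite-rank orthogonal projection $\Pi$ on $\calH$. Let $Q$ range over the compact convex set of operators with $Q=\Pi Q\Pi\succeq0$ and $\tr Q\le1$. The function
\[
\Phi(A,Q)=\tr\{(J-AT)Q(J-AT)^*\}+\eps\|A\|_\HS^2
\]
is continuous, convex in $A$ and affine in $Q$. By Sion's minimax theorem,
\[
\inf_A\{\|(J-AT)\Pi\|_\op^2+\eps\|A\|_\HS^2\}=\max_Q\inf_A\Phi(A,Q).
\]
Given $Q$, take an orthonormal eigenbasis $(e_k)$ of $Q^{1/2}T^*TQ^{1/2}$ on the range of $\Pi$, with eigenvalues $\lambda_k$, and put $q_k=Q^{1/2}e_k$. The $Tq_k$ are orthogonal with squared norms $\lambda_k$, and $\sum_k\|q_k\|_\calH^2\le1$. For $A=\sum_k(\lambda_k+\eps)^{-1}Jq_k\otimes Tq_k$,
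\[
\Phi(A,Q)=\sum_k\frac{\eps^2+\eps\lambda_k}{(\lambda_k+\eps)^2}\|Jq_k\|_\calH^2=\sum_k|h_k|_S^2,\qquad h_k=\Big(\frac\eps{\lambda_k+\eps}\Big)^{1/2}q_k .
\]
The system $(h_k)$ is $\eps$-admissible, so the maximum over $Q$ is at most $\Omega_S(\eps)$.

Now let $\Pi_j$ increase to the identity, and choose $A_j$ with $\|(J-A_jT)\Pi_j\|_\op^2+\eps\|A_j\|_\HS^2\le\Omega_S(\eps)+1/j$. The $A_j$ are bounded and $J,T$ are compact. Hence $\|(J-A_jT)(I-\Pi_j)\|_\op\to0$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:cov}
With probability at least $1-8e^{-u}$, for all $h\in\calH$,
\[
\tfrac12(|h|_S^2+\gamma\|h\|_\calH^2)\le|h|_n^2\le\tfrac32(|h|_S^2+\gamma\|h\|_\calH^2).
\]
\end{lemma}

\begin{proof}
Put $U_i=(D+\gamma I)^{-1/2}D_{\bx_i}(D+\gamma I)^{-1/2}$ and $M_i=(U_i-EU_i)/n$. We must show that $\|\sum_iM_i\|_\op\le1/2$. The norms of compressions to increasing finite-dimensional subspaces converge upward to this norm, so it suffices to treat matrices.

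Let $b=1/\{18(u+\log n)\}$. Then $U_i\succeq0$, $\tr U_i\le d/\gamma=nb$ and $EU_i\preceq I$. Hence $\|M_i\|_\op\le b$ and $\sum_iEM_i^2\preceq V:=b(EU_1+e\otimes e)$, where $e$ is any unit vector. Here $b\le v\le2b$ and $\tr V/v\le nb+1\le n$. Since $b\le1/18$, (I4) applies with $t=1/2$. It bounds the failure probability by $8n\exp\{-3/(52b)\}\le8e^{-u}$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\psi:\calX\to\calH$ and $W:\calX\to[0,\infty)$ be measurable, with $\|\psi\|_\calH\le W$ and $V=\int W^2dP<\infty$. Put $\eps=u/n$ and $\chi_i=1\{W(\bx_i)^2\le V/\eps\}$. With probability at least $1-3e^{-u}$,
\[
\sum_i\chi_iW(\bx_i)^2\le3nV,\qquad\sup_{\|h\|_\calH\le1}\Big\|\int\psi h\,dP-\frac1n\sum_i\chi_i\psi(\bx_i)h(\bx_i)\Big\|_\calH\le4\sqrt{V\eps}.
\]
\end{lemma}

\begin{proof}
We may assume $V>0$. The variables $t_i=\eps\chi_iW(\bx_i)^2/V$ lie in $[0,1]$, and their means sum to at most $u$. Hence $E\exp(\sum t_i)\le e^{(e-1)u}$ and $\Pr(\sum t_i>3u)\le e^{-u}$. This is the first claim.

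Truncation changes the integral by at most $\int W1\{W^2>V/\eps\}dP\le\sqrt{V\eps}$. Apply (I3), in the Hilbert--Schmidt norm, to the centered versions of $n^{-1}\chi_i\psi(\bx_i)\otimes k_{0,\bx_i}$. We may take $b=2\sqrt{V/\eps}/n$ and $v=V/n$. Their sum exceeds $3\sqrt{V\eps}$ in norm with probability at most $2e^{-3u/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\eps=u/n$. By Lemma~\ref{lem:dual} there is a nonrandom $A$ such that $\beta=\|J-AT\|_\op$ and $V=\|A\|_\HS^2$ satisfy $\beta^2+V\eps\le\Omega_S(\eps)+\gamma/63$. Being Hilbert--Schmidt, $A$ has the form $A\varphi=\int\psi\varphi\,dP$ with $\int\|\psi\|_\calH^2dP=V$. Apply Lemma~\ref{lem:sample} with $W=\|\psi\|_\calH$, and insert
\[
a_i=n^{-1}\chi_i(D+\gamma I)^{-1/2}\psi(\bx_i)
\]
as a candidate in \eqref{eq:weights}. Since $\|(D+\gamma I)^{1/2}-J\|_\op\le\sqrt\gamma$, Lemma~\ref{lem:cov} and the Cauchy--Schwarz inequality give
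\[
\hat\Gamma\le\tfrac32\big\{(\sqrt\gamma+\beta+4\sqrt{V\eps})^2+3V\eps\big\}\le\tfrac{63}2(\gamma+\beta^2+V\eps)\le32\{\Omega_S(\eps)+\gamma\}.
\]
Lemmas~\ref{lem:cov} and \ref{lem:cond} give $|\hat f-f^*|_S^2\le2|\hat f-f^*|_n^2\le C\hat\Gamma$. The total failure probability is at most $(2+8+3)e^{-u}=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We use Assouad's method, and may assume $\Omega_S(1/n)>0$. Take a $1/n$-admissible system with $\omega:=\sum_k|h_k|_S^2\ge\Omega_S(1/n)/2$. An orthogonal transformation of $(h_1,\dots,h_N)$ preserves admissibility and $\omega$. We may therefore assume that the vectors $v_k=(\partial_\ell h_k)_{\ell\in S}$ are orthogonal in $L^2(P)^S$.

Choose $0<b\le B$ with $|\mu|\le1/2$ on $[-b,b]$. Put $\bar\mu=\max_{|t|\le b}\mu'(t)$ and $a=\min\{b/4,1/(20\bar\mu)\}$. For uniformly random $\sigma\in\{-1,1\}^N$, let $f_\sigma=a\sum_k\sigma_kh_k$. Generate labels with conditional mean $\mu([f_\sigma]_b)$, where $[\cdot]_b$ denotes clipping to $[-b,b]$.

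Two sign variables with means $m,m'\in[-1/2,1/2]$ have Kullback--Leibler divergence at most $\frac43(m-m')^2$. Flipping $\sigma_k$ thus gives sample laws with divergence at most $\frac{16}3n\bar\mu^2a^2\|h_k\|^2\le1/75$. By Pinsker's inequality their total variation distance is below $1/10$.

Let $\hat\sigma_k$ be the sign of $\langle\hat g,v_k\rangle$, with ties broken arbitrarily. Then $\Pr(\hat\sigma_k\ne\sigma_k)\ge0.45$. By orthogonality, the squared error of $\hat g$ for the target $f_\sigma$ is at least $a^2H$, where $H=\sum_k|h_k|_S^2\,1\{\hat\sigma_k\ne\sigma_k\}$. Since $0\le H\le\omega$ and $EH\ge0.45\,\omega$, we have $\Pr(H\ge\omega/10)\ge7/18$.

By Markov's inequality, $\Pr(\|f_\sigma\|_\calH>b)\le1/16$. As $7/18-1/16>1/4$, some $\sigma$ with $\|f_\sigma\|_\calH\le b$ satisfies $\Pr(H\ge\omega/10\mid\sigma)\ge1/4$. For this $\sigma$ no clipping occurs, so $f^*=f_\sigma$ proves the claim with $c=a^2/20$.
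\end{proof}

\subsection{Proof of Corollary \ref{cor:third}}

We partition each coordinate line into intervals on which length times mass is constant, in the manner of \citet{BS67}. The partition depends on $P$, but it is used only in the analysis.

\begin{lemma}\label{lem:cells}
Assume C1 and C4, and let $1\le\ell\le p$ and $0<\delta\le1$.
\begin{itemize}
\item[(a)] $\Omega_\ell(\eps)\le3\delta+14\bar\rho\sqrt{\eps/\delta}$ for every $\eps>0$.
\item[(b)] There is $W_\ell\ge0$ with $\|W_\ell\|\le48\bar\rho^2\delta^{-3/2}$ such that $\|\partial_\ell h\|^2\le5\delta\|h\|_\calH^2+\int W_\ell h^2dP$ for all $h\in\calH$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\bx=(t,z)$ with $t=x_\ell$, and put $m_z(I)=\int_I\rho(t,z)\,dt$ and $g=\partial_\ell h$. The lines with $m_z([0,1])<\delta$ have total probability at most $\delta$. They contribute at most $\delta\|h\|_\calH^2$ to $\|g\|^2$.

On each remaining line, start at $0$ and cut off consecutive intervals with
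\begin{equation}\label{eq:cell}
|I|\,m_z(I)=\delta
\end{equation}
for as long as possible. There are finitely many, since $|I|\ge\sqrt{\delta/\bar\rho}$. What is left of the line lies in the interval that ends at $1$ and satisfies \eqref{eq:cell}. The remaining lines are thus covered by two families of disjoint cells $I\times\{z\}$: the consecutive intervals and the terminal ones. The endpoints are measurable in $z$, being hitting points of continuous monotone functions that depend measurably on $z$.

Fix one family, with union $\mathcal U$. Let a bar denote the average over the cell containing $\bx$, with respect to the density $\rho(\cdot,z)/m_z(I)$. Put
\[
v=\overline{(t-\bar t)^2},\qquad\psi=(t-\bar t)/v,\qquad\beta=\overline{\psi h}.
\]
A density bounded by $M$ has variance at least $1/(12M^2)$. So $1/v\le12\bar\rho^2/m_z(I)^2=12\bar\rho^2|I|^2/\delta^2$. Since $\sum|I|\le1$ on each line, \eqref{eq:cell} gives
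\begin{equation}\label{eq:moments}
\int_{\mathcal U}\psi^2dP=\int_{\mathcal U}v^{-1}dP\le\frac{12\bar\rho^2}\delta,\qquad\int_{\mathcal U}v^{-2}dP\le\frac{144\bar\rho^4}{\delta^3}.
\end{equation}

Let $F$ be as in C4. For almost every $z$, the function $F_z=F(\cdot,z)$ lies in $H^2([0,1])$. If $t,t'$ are independent draws from a cell, then
\[
\beta=E[\{F_z(t)-F_z(t')\}(t-t')]\big/E(t-t')^2 .
\]
This is a weighted average of difference quotients, so it equals $F_z'$ at some point of the closure of $I$. Consequently $(g-\beta)^2\le|I|\int_I(F_z'')^2dt$ almost everywhere on the cell. By \eqref{eq:cell} and C4,
\begin{equation}\label{eq:slope}
\int_{\mathcal U}(g-\beta)^2dP\le\delta\|h\|_\calH^2 .
\end{equation}

(a) Define $A\varphi=\int_{\mathcal U}\bar k_{\ell,\bx}\,\psi(\bx)\varphi(\bx)\,dP(\bx)$. Since $\|\bar k_{\ell,\bx}\|_\calH\le1$, \eqref{eq:moments} gives $\|A\|_\HS^2\le12\bar\rho^2/\delta$. Moreover
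\[
\int_{\mathcal U}g\beta\,dP=\int_{\mathcal U}\bar g\,\psi h\,dP=\langle h,ATh\rangle_\calH .
\]
Now use $g^2\le(g-\beta)^2+2g\beta$ and sum over an $\eps$-admissible system. By \eqref{eq:slope}, the Cauchy--Schwarz inequality and \eqref{eq:bessel},
\[
\sum_k\int_{\mathcal U}(\partial_\ell h_k)^2dP\le\delta+2\sqrt\eps\,\|A\|_\HS\le\delta+7\bar\rho\sqrt{\eps/\delta}.
\]
Adding the two families and the discarded lines proves (a).

(b) Use instead $g^2\le2(g-\beta)^2+2\beta^2$ and $\beta^2\le\overline{h^2}/v$. Let $W_\ell$ be the sum of $2v^{-1}1_{\mathcal U}$ over the two families. The claim follows from \eqref{eq:moments} and \eqref{eq:slope}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:third}]
Let $\eps=u/n\le1$. For an admissible system, \eqref{eq:bessel} gives $\sum_k\|h_k\|^2=\sum_k\langle h_k,T^*Th_k\rangle_\calH\le\sqrt\eps$. Hence $\Omega_0(\eps)\le\sqrt\eps$. Lemma~\ref{lem:cells}(a) with $\delta=\eps^{1/3}$ gives $\Omega_\ell(\eps)\le(3+14\bar\rho)\eps^{1/3}$ for $\ell\ge1$. Since $\gamma\le Cp\,\eps^{1/3}$, Theorem~\ref{thm:main}(a) yields the upper bound.

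For the converse, put $\delta=n^{-1/3}/4$ and let $P$ be uniform on
\[
\calX=([0,1/2]\cup[3/4,3/4+\delta])\times[0,1]^{p-1}.
\]
Fix a smooth function $h$ of $x_1$ that vanishes on $[0,1/2]$ and equals $x_1-3/4$ on $[2/3,1]$. The RKHS of $e^{-\|\bx-\bx'\|_1}$ on the cube is the tensor product of $p$ copies of $H^1([0,1])$, so it contains $h$ and its derivatives. Restriction to $\calX$ does not increase RKHS norms, so $\|h\|_{\calH_*}\le C_0$ for some $C_0\ge1$ independent of $n$. Also $\|h\|^2\le\delta^3\le1/n$ and $\|\partial_1h\|^2\ge\delta$. Thus the single function $h/C_0$ is $1/n$-admissible. The proof of Theorem~\ref{thm:main}(b), applied to this system with $S=\{1\}$, gives the lower bound $cn^{-1/3}$ at a bounded multiple of $h$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gauss}}

\begin{proof}
Constants may depend on $p$, $\sigma$ and $\bar\rho$. Rescaling the norm to meet C1 changes only constants. Put $m_n=\log n/\log\log n$. Let $\mathcal P_m\subset L^2(\calX,d\bx)$ be the space of polynomials of degree at most $m$ in each variable, and let $(p_\alpha)$ be its orthonormal Legendre basis. The derivative of the normalized Legendre polynomial of degree $j$ has squared norm $j(j+1)(j+1/2)$. Therefore
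\begin{equation}\label{eq:legendre}
\sum_{\ell=0}^p\sum_\alpha\int_\calX(\partial_\ell p_\alpha)^2d\bx\asymp m^{p+3}.
\end{equation}

\emph{Upper bound.} Differentiating either kernel on the diagonal gives $|\partial^\alpha h(\bx)|\le(2|\alpha|/\sigma^2)^{|\alpha|/2}\|h\|_\calH$ for every multi-index $\alpha$. Let $\pi h$ be the Taylor polynomial of $h$ at $0$ of total degree $m=\lceil3m_n\rceil$. For large $n$, Taylor's theorem gives
\[
\max_{0\le\ell\le p}\sup_\calX|\partial_\ell(h-\pi h)|\le C^mm^{-m/2}\|h\|_\calH\le\|h\|_\calH/n .
\]
For a $1/n$-admissible system, the map $c\mapsto\sum_kc_k\pi h_k\in\mathcal P_m$ therefore has norm at most $Cn^{-1/2}$. The left side of \eqref{eq:legendre} is the squared Hilbert--Schmidt norm of $(\partial_0,\dots,\partial_p)$ on $\mathcal P_m$. Hence $\sum_k|\pi h_k|_S^2\le Cm^{p+3}/n$. The remainders contribute $\sum_k|h_k-\pi h_k|_S^2\le(p+1)/n^2$.

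\emph{Lower bound.} Let $G(\bx)=e^{-\|\bx\|_2^2/2\sigma^2}$. The functions $G\bx^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ are orthonormal in the Gaussian RKHS \citep{SHS06}. The second kernel dominates $2^{-p}$ times the first, so its norm is at most $2^{p/2}$ times the Gaussian norm. Take $m=\lfloor m_n/(2p)\rfloor$. The absolute values of the coefficients of $p_\alpha$ sum to at most $C^m$. Hence $\|Gp_\alpha\|_\calH^2\le C^mm^{pm}\le n^{1/2+o(1)}$.

Since $G\le1$, the $(m+1)^p$ functions $h_\alpha=(\bar\rho n)^{-1/2}Gp_\alpha$ form a $1/n$-admissible system for large $n$. On $\calX$, $G$ is bounded below and has a bounded gradient, so $\|\partial_\ell(Gp_\alpha)\|^2\ge c\int(\partial_\ell p_\alpha)^2d\bx-C$. By \eqref{eq:legendre}, $\sum_\alpha|h_\alpha|_S^2\ge cm^{p+3}/n$.

The last assertion follows from Theorem~\ref{thm:main}, since $\log n=o(m_n^{p+3})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fifth}}

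\begin{proof}[Proof of (a)]
Let $\eps=u/n$ and $\delta=\eps^{1/5}$. With $W_\ell$ from Lemma~\ref{lem:cells}(b), put $W=1+\sum_{\ell=1}^pW_\ell$ and $V=\|W\|^2$. Then
\[
|h|_S^2\le5p\delta\|h\|_\calH^2+\int Wh^2dP,\qquad\sqrt{V\eps}\le Cp\,\delta .
\]
Apply Lemma~\ref{lem:sample} to $\psi(\bx)=W(\bx)k_{0,\bx}$ and take the inner product with $h$. Together with Lemma~\ref{lem:cov}, this shows that
\[
w_i=\frac{3\chi_iW(\bx_i)}{2n},\qquad t=\frac32\big(5p\delta+\gamma+4\sqrt{V\eps}\big)
\]
is feasible in \eqref{eq:rough}, with $\sqrt u\|w\|_2\le\frac32\sqrt{3V\eps}$. The optimal value of \eqref{eq:rough} is therefore at most $Cp\,\delta$. For the optimal $(t,w)$, put $h=\check f-f^*$ in the constraint and use Lemma~\ref{lem:pilot}. This gives
\[
|\check f-f^*|_S^2\le2|\check f-f^*|_n^2\le C(t+\sqrt u\|w\|_2)\le Cp\,\delta .
\]
The failure probability is at most $12e^{-u}\le\eta$.
\end{proof}

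\begin{proof}[Proof of (b)]
We let $\mu'$ alternate between two values on a fine scale. Unknown local offsets then conceal which of the two values multiplies the gradient. The offsets are drawn from priors with matching moments, a device used for nonsmooth functionals by \citet{LNS99}. We take $p=5$, as further coordinates can be added as independent uniform noise. For a small constant $c_0$, put
\[
k=\lceil\log_2n\rceil,\qquad\delta=c_0(nk^3)^{-1/5},\qquad M=\lfloor(k\delta)^{-1/2}\rfloor .
\]

\emph{The loss.} Fix a smooth, even, $8$-periodic function $\omega:\R\to[1,2]$ that equals $1$ on $[-1,1]$ and $2$ on $[3,5]$. Put $\nu(t)=\int_0^t\omega(s/\delta)\,ds$ and $b=\nu(4\delta)\le8\delta$. By symmetry, $\nu(4\delta j)=jb$ for all integers $j$. Fix a smooth odd function $\mu_0$ with $\mu_0'>0$ that is the identity on $[-1/2,1/2]$ and equals $\tanh$ near $\pm\infty$. Let $\mu=\mu_0\circ\nu$ and $L(t)=\int_t^\infty\{1-\mu(s)\}\,ds$.

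The link of $L$ is $\mu$. Uniformly in $n$, the function $L''=\mu'$ is bounded above and is locally bounded away from zero. Since $L\ge0$, we also have $(L')^2\le2(\sup L'')L$.

\emph{The design and the targets.} Write $\bx=(x_1,z)$. Divide $[0,1]^4$ into $M^4$ equal cubes, and let $Q_j$ be the closed cube concentric with the $j$th and of half its side. Let $\varphi_j$ be a rescaled copy of a fixed smooth bump, supported in the $j$th cube and equal to $1$ on $Q_j$. Call $[0,\delta]\times Q_j$ the $j$th cell, and call the union of the cells the slab. Let $P$ be uniform on the union $\calX$ of the slab and $[1/2,1]\times[0,1]^4$. The slab has probability between $\delta/16$ and $\delta/8$.

Fix a smooth $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. Consider
\[
f(\bx)=\chi(x_1)\Big\{gx_1+4\delta\sum_jN_j\varphi_j(z)\Big\},\qquad g\in\{1,1/2\},\quad N_j\in\{0,\dots,k\}.
\]
Since $k\delta M^2\le1$, these functions are bounded in $C^2$, and $\sum_j(4\delta N_j)^2\le16$. On the $j$th cell, $f=gx_1+4\delta N_j$ and $\nabla f=(g,0,0,0,0)$. Both vanish on the rest of $\calX$.

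Let $I_1(\bx,\bx')$ indicate that two points lie in the same connected component of $\calX$. Let $I_2(\bx,\bx')$ indicate that both or neither lie in the slab. The kernel
\[
K(\bx,\bx')=\tfrac13\Big[I_1(\bx,\bx')+I_2(\bx,\bx')\Big\{1+x_1x_1'+\sqrt{(1-x_1^2)(1-x_1'^2)}\Big\}\Big]
\]
is positive semidefinite with unit diagonal. Up to the factor $3^{-1/2}$, its features include the indicators of the cells, the indicator of the slab, and $x_1$ times the latter. So $f$ and its partial derivatives have bounded $\calH_K$ norms.

\emph{Two priors.} Under the first prior, $g=1$ and the $N_j$ are independent $\mathrm{Binomial}(k,1/2)$ variables conditioned to be even. Under the second, $g=1/2$ and they are conditioned to be odd. For large $n$, under either prior,
\[
\mu\{f(\bx)\}=x_1+N_jb\qquad\text{on the $j$th cell}.
\]
The two laws of $N_j$ have the same moments of each order $r<k$, because $\sum_i(-1)^i\binom kii^r=0$.

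The expected number of observations in a cell is of order $n\delta^3k^2$, which grows polynomially in $n$. By Chernoff's bound, with probability tending to one, every cell contains at most $Cn\delta^3k^2$ observations, where $C$ is absolute. Condition on such predictors, and consider a cell $j$ with $q$ observations.

As a reference law, take independent labels with means $x_{i1}$. The likelihood ratio is $\prod_i(1+N_jb\zeta_i)$, where the variables $\zeta_i=y_i/(1+y_ix_{i1})$ are independent and centered, with variance at most $2$. Expand the product and use the orthogonality of its terms. The squared $L^2$ distance between the two mixture likelihood ratios is at most
\[
\sum_{r\ge k}\binom qr(2k^2b^2)^r\le\sum_{r\ge k}(2eqkb^2)^r\le\tfrac43\,4^{-k}.
\]
The last step holds for small $c_0$, since $qkb^2\le64Cn\delta^5k^3=64Cc_0^5$. The two laws of the labels in one cell are thus within $2^{-k}\le1/n$ in total variation. The cells are conditionally independent and $M^4/n\to0$. Hence the total variation distance between the two mixture laws of the whole sample tends to zero.

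Under each prior, $\partial_1f$ is a fixed function on $\calX$, and these two functions are at squared distance at least $\delta/64$. An estimator with squared error below $\delta/256$ identifies the prior. So every estimator has error at least $\delta/256$ with probability at least $1/2-o(1)$ for some $f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sel}}

\begin{proof}
(a) Here $\gamma\le27u/n$. With probability at least $1-n^{-2}$, the events in the proof of Theorem~\ref{thm:main}(a) hold for all $\ell$. Let $\|\cdot\|_n$ be the empirical $L^2$ norm. On these events,
\[
\|\partial_\ell\hat f_\ell-\partial_\ell f^*\|_n^2\le C_1\hat\Gamma_\ell,\qquad\hat\Gamma_\ell\le864\,r_n,\qquad\|\partial_\ell f^*\|_n^2\ge\tfrac12\|\partial_\ell f^*\|^2-27B^2r_n .
\]
If $\ell\notin\calA^*$, then $\|\partial_\ell f^*\|_n=0$ almost surely. For $c$ small enough, $\log(e+1/\hat\Gamma_\ell)\ge C_1$, so $\ell$ is not selected. If $\ell\in\calA^*$, then $\|\partial_\ell\hat f_\ell\|_n^2\ge\frac14\|\partial_\ell f^*\|^2-C_2r_n$. The function $t\log(e+1/t)$ is increasing, so the threshold is at most $C_3r_n\log(1/r_n)$. Hence $\ell$ is selected when $C$ is large enough.

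(b) Assume \eqref{eq:ident} and take $S=\{\ell\}$, so that $\ker T\subset\ker J$. Let $\Pi_s$ be the finite-rank spectral projection of $T^*T$ for $[s,\infty)$. As $s\downarrow0$, it converges strongly to the projection onto $(\ker T)^\perp$. Since $J$ is compact, $\|J-J\Pi_s\|_\op\to0$. Moreover $J\Pi_s=A_sT$ for an operator $A_s$ of finite rank. Lemma~\ref{lem:dual} gives
\[
\limsup_{\eps\downarrow0}\Omega_\ell(\eps)\le2\|J-J\Pi_s\|_\op^2\qquad\text{for every }s>0 .
\]
Thus $r_n\to0$, and the first claim follows from (a) and the Borel--Cantelli lemma.

If \eqref{eq:ident} fails at $h$, then $f^*=0$ and $f^*=Bh/\|h\|_\calH$ generate the same distribution but have different sets $\calA^*$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}

\begin{proof}
Applying \eqref{eq:bessel} to a rank-one projection shows that, for any atom $j$ and any $1/n$-admissible system,
\begin{equation}\label{eq:atom}
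P(\{j\})\sum_kh_k(j)^2\le1/n .
\end{equation}

(a) Let $\calX=\{0,\dots,m^2\}$. Give $0$ mass $1/m$, and spread the remaining mass evenly. Let $\calH$ consist of the functions equal to $c_j(s_j+x-j)$ near each $j$, with norm $\|c\|_2$. Here $s_0=m^{-1/2}$ and $s_j=1$ for $j\ge1$. The atoms $j\ge1$ contribute at most $2/m^2$ to $\Omega_S(1/n)$. By \eqref{eq:atom}, the atom $0$ contributes at most $(1+m)/n\le2/m^2$.

Let $f^*$ have coefficients $(1,0,\dots,0)$. Write $n_j$ for the number of observations at $j$ and $Y_j$ for the sum of their labels. The minimizer of $\sum_i\log(1+e^{-y_if(x_i)})+\frac\lambda4\|f\|_\calH^2$ satisfies
\[
n_js_j\tanh(s_j\hat c_j/2)+\lambda\hat c_j=s_jY_j .
\]
With probability tending to one, three events hold. First, $s_0Y_0\le m$, since this variable has mean at most $m/2$ and variance at most $m$. Second, $\max_{j\ge1}n_j\le2m$, by Chernoff's bound. Third, $\sum_{j\ge1}Y_j^2\ge n/2$, since on the second event this sum has conditional mean $n-n_0$ and conditional variance at most $4mn$.

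On these events, if $\lambda\ge2m$, then $\hat c_0\le1/2$, and the squared gradient error is at least $1/(4m)$. If $\lambda<2m$, then $|\hat c_j|\ge|Y_j|/(3m)$ for $j\ge1$. The error is then at least $(2m^2)^{-1}\,n/(18m^2)=1/(36m)$.

(b) Let $\calX=\{1,\dots,n\}$. Let $\calH$ consist of the functions that are constant near each point, with the Euclidean norm of the values. Let $P_0$ be uniform, and put
\[
k=\Big\lfloor\frac{\log n}{3\log\log n}\Big\rfloor,\qquad P_j=\Big(1-\frac kn\Big)P_0+\frac kn\,\delta_j ,
\]
where $\delta_j$ is the point mass at $j$. The atoms other than $j$ contribute at most $1/n$ to the modulus, so \eqref{eq:atom} gives $\Omega_S(1/n)\le2/n$.

Let $\mathbb P_j$ be the sample law under $P_j$ with $f^*=1_{\{j\}}$, and let $\mathbb P_0$ be the law under $P_0$ with $f^*=0$. The likelihood ratio of one observation is at most $2k+2$ at $j$ and at most $1$ elsewhere. So $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le(k+1)\log(2k+2)$.

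For an estimator $\hat g_0$ of $f^*$, let $E_j$ be the event that $\{i:\hat g_0(i)>1/2\}$ contains $j$ and has at most $2k+1$ elements. Under $\mathbb P_j$, a squared error below $k/(4n)$ implies $E_j$. Since $\sum_j1_{E_j}\le2k+1$, some $j$ has $\mathbb P_0(E_j)\le(2k+1)/n$. For this $j$, the data-processing inequality gives
\[
\mathbb P_j(E_j)\le\frac{(k+1)\log(2k+2)+\log2}{\log\{n/(2k+1)\}}\le\frac13+o(1).\qedhere
\]
\end{proof}

\end{document}
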